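# Lower bounds for restricted isometries and explicit extremal sets for the Johnson–Lindenstrauss lemma

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In Compressed Sensing a sparse vector of $\mathbb R^m$ is replaced by $n$ measurements, and one wants $n$ to be as small as possible. For a real $n\times m$ matrix $\Phi$, the restricted isometry constant $\delta_k(\Phi)$ of Candes and Tao [CT] is the least $\delta$ such that

$$(1-\delta)\|x\|^2\le\|\Phi x\|^2\le(1+\delta)\|x\|^2$$

for all $x$ with at most $k$ nonzero coordinates. Here $\|\cdot\|$ is the Euclidean norm. Let $n(m,k,\delta)$ be the least number of rows for which $\delta_k(\Phi)\le\delta$ is possible. We write $L:=\ln(em/k)$ and use $c,C$ for positive absolute constants. Gaussian matrices (see [FR, Theorem 9.2]) and the identity matrix give

$$n(m,k,\delta)\le \min\{m,\;C\delta^{-2}kL\}.\tag{1.1}$$

Kashin and Temlyakov [KT] showed that optimal recovery by $\ell_1$-minimization is equivalent to the null space attaining the width estimate of [K] and [GG]. They also derived that estimate directly from the Restricted Isometry Property (RIP). Through this connection, the lower bound of [GG] shows that (1.1) is sharp for a fixed small $\delta$. This paper concerns the dependence on $\delta$.

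The best general lower bound we know of is due to Nelson and Nguyen [NN]:

$$n(m,k,\delta)\ge \frac{c}{\ln(1/\delta)}\min\{m,\;\delta^{-1}kL+\delta^{-2}k\}.\tag{1.2}$$

The logarithm in the denominator comes from another width problem, that of the octahedron in $\ell_\infty^m$. Gluskin [G] and Alon [A] proved that an $m\times m$ matrix $A$ which is entrywise $\delta$-close to the identity satisfies

$$\operatorname{rank}A\ge \frac{c\ln m}{\delta^2\ln(1/\delta)},\qquad m^{-1/2}\le\delta\le1/3.\tag{1.3}$$

For large $m$ it is not known whether $\ln(1/\delta)$ can be removed from (1.3).

The same logarithm appears for nonlinear measurements. Call a map $f$ from a subset $X$ of a Euclidean space into $\mathbb R^n$ a *$\delta$-embedding* if

$$(1-\delta)\|x-y\|^2\le\|f(x)-f(y)\|^2\le(1+\delta)\|x-y\|^2,\qquad x,y\in X.$$

By the Johnson–Lindenstrauss lemma [JL], every set of $N$ points has a $\delta$-embedding with $n\le C\delta^{-2}\ln N$. By (1.3), the regular simplex needs this many dimensions up to the factor $\ln(1/\delta)$. Larsen and Nelson removed that factor using other sets, first for linear maps [LN1] and then for all maps [LN2]. Alon and Klartag [AK] extended the range of parameters. Thus there exist $N$-point sets that require

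$$n\ge c\min\{N,\;\delta^{-2}\ln(2+\delta^2N)\}.\tag{1.4}$$

A matching upper bound in the whole range is due to Jain [J]. The sets in [LN1], [LN2] and [AK] come from random choice or counting. We know of no earlier explicit family for which (1.4) was proved in general.

We prove two results. The first determines the price of accuracy in the RIP (Theorem 2.1 and Corollary 2.1). For $2\le k\le m$ and $0<\delta\le1/3$,

$$n(m,k,\delta)\asymp\min\{m,\;\delta^{-2}k\ln(em/k)\}\qquad\text{provided } k\ge\ln(1/\delta).\tag{1.5}$$

There is no upper restriction on $m$, and the threshold $\ln(1/\delta)$ has the right order. We also find the order for all $k\ge2$ when $m$ is polynomial in $k/\delta$.

The second result gives explicit extremal sets for the Johnson–Lindenstrauss lemma. Divide the coordinates of $\mathbb R^{Jd}$ into $J$ blocks of length $d$, and put

$$\Lambda(d,J):=\{z\in\mathbb Z^{Jd}:\ z\text{ is supported in one block},\ \|z\|\le2\sqrt d\}.$$

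For $0<\delta\le1/2$ and $J\ge2^d\delta^{-2}$, every $\delta$-embedding of $\Lambda(d,J)$, linear or not, has

$$n\ge c\,d\,\delta^{-2}.\tag{1.6}$$

This yields (1.4) with an explicit set for all $N\ge2$ and $0<\delta\le 1/2$ (Theorem 3.2 and Corollary 3.1). The new parts here are the explicit set and the proof, which uses no counting of configurations.

We do not close the gap in (1.3) itself. Accordingly, the order of $n(m,k,\delta)$ remains undetermined when $k=o(\ln(1/\delta))$ and $m$ is superpolynomial in $1/\delta$. The nonlinear bound is proved for the block model only. Its ambient dimension $Jd$ is in general much larger than the one needed in [LN2] and [AK].

## 2. New results for sparse vectors

For matrices, $\|\cdot\|$ is the operator norm, $\langle A,B\rangle:=\operatorname{tr}A^TB$, and $\|A\|_F:=\langle A,A\rangle^{1/2}$. For a real $m\times m$ matrix $E$, let $\|E\|_{[k]}$ be the largest norm of a submatrix with at most $k$ rows and at most $k$ columns. For $p\in\mathbb N$ put

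$$\sigma_p(E):=\Big(m^{-2}\sum_{i,j}|E_{ij}|^{2p}\Big)^{1/(2p)}.$$

The first lemma is the argument of Welch [W] and Alon [A], with the conclusion kept as a bound on moments.

**Lemma 2.1.** *Let $A$ be an $m\times m$ matrix of rank $n\le m/2$, and let all entries of $E:=I-A$ have modulus at most $1/3$. Then $m\le9^n$ and $\sigma_1(E)\ge1/(5\sqrt n)$. Moreover,*

$$\sigma_p(E)\ge\frac14\Big(\frac p{n+p}\Big)^{1/2}\qquad\text{whenever}\quad\big(8e(1+n/p)\big)^p\le m.$$

*Proof.* The columns of $A$ lie in an $n$-dimensional subspace of $\ell_\infty^m$. Their norms there are at most $4/3$, and their mutual distances are at least $1/3$. Comparing volumes gives $m\le9^n$.

We use the inequality $(\operatorname{tr}B)^2\le\operatorname{rank}B\cdot\|B\|_F^2$. Since $E$ acts as the identity on the null space of $A$, we have $\|E\|_F^2\ge m/2$. Hence

$$\frac{m}{2\sqrt n}\le\|A\|_F\le\|E\|_F+\sqrt m\le(1+\sqrt2)\|E\|_F,$$

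which gives the bound for $\sigma_1$.

Now let $B:=(A_{ij}^p)$. Its rank is at most $r:=\binom{n+p-1}p\le(e(1+n/p))^p$. Therefore $\|B\|_F^2\ge m^2(2/3)^{2p}/r$. The diagonal contributes at most $m(4/3)^{2p}$ to $\|B\|_F^2$. This is at most half of the lower bound, because $m\ge2\cdot4^pr$. Thus $\sigma_p(E)^{2p}\ge(2/3)^{2p}/(2r)$, and the last assertion follows. $\square$

The next lemma collects many large entries into one submatrix. It uses the counting argument of Kővári, Sós and Turán [KST].

**Lemma 2.2.** *Let $p,t,k\in\mathbb N$ satisfy $t\le k$ and $(ke^{t-1})^p\le m$. Then every real $m\times m$ matrix $E$ satisfies*

$$\|E\|_{[k]}\ge\tfrac16\sqrt{tk}\;\sigma_p(E).$$

*Proof.* We may assume $\sigma_p(E)=1$. Put $\beta:=\|E\|_{[k]}$. In each row replace the $k$ entries of largest modulus by zeros, and call the result $E'$. The sum of the $2p$-th powers of the deleted entries is at most $m\beta^{2p}$. If this sum is at least $m^2/2$, then

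$$\beta^2\ge(m/2)^{1/p}\ge ke^{t-1}/2\ge kt/2,$$

and we are done. So assume $\sigma_p(E')^{2p}\ge1/2$.

For $j\ge0$ let $\rho_j$ be the proportion of entries of $E'$ with modulus at least $2^{j-1}$. Then

$$\tfrac12\le4^{-p}+\sum_{j\ge0}4^{jp}\rho_j,$$

so $\rho_j\ge2^{-j-3}4^{-jp}$ for some $j$. Fix this $j$ and put $a:=2^{j-1}$. Some entry of $E'$ has modulus at least $a$. The $k$ deleted entries of its row are at least as large, so

$$\beta^2\ge a^2k.\tag{2.1}$$

Replacing $E$ by $-E$ if necessary, we may assume that the proportion $\rho$ of entries with $E_{il}\ge a$ is at least $\rho_j/2$. Then $\ln(2/\rho)\le4p(j+1)$. Put

$$u:=\Big\lfloor\frac{t-1}{4(j+1)}\Big\rfloor,$$

and suppose that $u\ge1$. We have

$$m(\rho/2)^u\ge me^{-p(t-1)}\ge k.$$

In particular, $m\rho/2\ge(2/\rho)^{u-1}\ge u$. Choose $u$ distinct rows at random. By convexity, the expected number of columns whose entries in all these rows are at least $a$ is at least

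$$m\binom{\rho m}{u}\Big/\binom mu\ge m(\rho/2)^u\ge k.$$

So $E$ has a $u\times k$ submatrix with all entries at least $a$, and $\beta^2\ge a^2ku$. Together with (2.1), this gives in all cases

$$\beta^2\ge a^2k\max(1,u)\ge\frac{4^{j-1}kt}{8(j+1)}\ge\frac{kt}{32}.\qquad\square$$

**Theorem 2.1.** *Let $1\le k\le m$ and $0<\delta\le1/3$. Put*

$$L:=\ln(em/k),\qquad h:=k+\min\{L,\ln(1/\delta)\}.$$

*If a real $m\times m$ matrix $A$ satisfies $\|I-A\|_{[k]}\le\delta$, then*

$$\operatorname{rank}A\ge c\min\Big\{m,\;\frac{k^2L}{\delta^2h}\Big\}.\tag{2.2}$$

*Proof.* Let $n:=\operatorname{rank}A$ and $E:=I-A$. We may assume $n\le m/2$.

Suppose first that $L\le8h$. Apply the two lemmas with $p=1$ and $t:=\min\{k,\lfloor L\rfloor\}$. They give $\delta\ge\frac1{30}(kt/n)^{1/2}$. Since $kL/h\le\min\{L,8k\}\le16t$, we obtain (2.2).

Now let $L>8h$. Then $h=k+\ln(1/\delta)>2$. Put $p:=\lfloor L/(8h)\rfloor$, so that

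$$p\ge\frac L{16h},\qquad 4hp\le L/2\le\ln m.$$

It suffices to prove $n\ge cpk^2\delta^{-2}$, so assume $n<pk^2\delta^{-2}$. Then

$$8e(1+n/p)\le16e\,k^2\delta^{-2}\le e^{4h},\qquad ke^{k-1}\le e^{4h}.$$

Both lemmas therefore apply with this $p$ and with $t=k$. Also $p\le\frac18\ln m\le n$, because $m\le9^n$. Hence

$$\delta\ge\frac k{24}\Big(\frac p{2n}\Big)^{1/2},$$

as required. $\square$

For $k=1$ the theorem contains (1.3). The loss $\ln(1/\delta)$ decreases as $k$ grows and disappears at $k\asymp\ln(1/\delta)$. No symmetry or positivity of $A$ is assumed.

**Corollary 2.1.** *Let $2\le k\le m$ and $0<\delta\le1/3$.*

*(i) If $k\ge\ln(1/\delta)$, then $n(m,k,\delta)\asymp\min\{m,\delta^{-2}kL\}$, with absolute constants.*

*(ii) If $m\le(k/\delta)^B$ with $B\in\mathbb N$, then $n(m,k,\delta)\asymp\min\{m,\delta^{-2}kL,\delta^{-2}k^2\}$, with constants depending only on $B$.*

*Proof.* A submatrix with at most $\lfloor k/2\rfloor$ rows and columns lies in a principal submatrix of order at most $k$. Hence

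$$\|I-\Phi^T\Phi\|_{[\lfloor k/2\rfloor]}\le\delta_k(\Phi).$$

Replacing $k$ by $\lfloor k/2\rfloor$ changes $k$, $L$ and $h$ by bounded factors. So the right side of (2.2), with a smaller $c$, is a lower bound for $n(m,k,\delta)$. In case (i) we have $h\le2k$, and in all cases $h\le k+L$. This proves both lower bounds.

In view of (1.1), it remains to show that $n(m,k,\delta)\le4B^2k^2\delta^{-2}$ in case (ii). We use DeVore's matrices [D]. Take a prime $q$ with $Bk/\delta\le q\le2Bk/\delta$. As columns take the normalized indicators of the graphs, in $\mathbb F_q^2$, of $m$ distinct polynomials of degree at most $B$. There are $q^2$ rows, and distinct columns have inner product in $[0,B/q]$. Thus $\delta_k\le(k-1)B/q\le\delta$. $\square$

Taking $m=\lfloor(k/\delta)^3\rfloor$ in (ii) shows that the formula in (i) fails when $k=o(\ln(1/\delta))$.

## 3. Nonlinear maps and explicit extremal sets

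Write $\mathbb R^{Jd}=H_1\oplus\dots\oplus H_J$, where $H_a$ is the coordinate subspace of the $a$-th block. We first study Borel maps $F:\bigcup_aH_a\to\mathbb R^n$ such that, for all $x,y\in\bigcup_aH_a$ and $\lambda\in\mathbb R$,

$$F(\lambda x)=\lambda F(x),\qquad|\langle F(x),F(y)\rangle-\langle x,y\rangle|\le\delta\|x\|\|y\|.\tag{3.1}$$

Here $0<\delta\le1$.

The plan is to replace $F$ on each block by a linear map. The error of this replacement has size $\sqrt\delta$, while we need inner products to accuracy $\delta$. We gain the second factor $\sqrt\delta$ by testing each error against an average of images of many different blocks. Such an average is short because these images are almost orthogonal.

**Lemma 3.1.** *For each $a$ there is a linear map $U_a:H_a\to\mathbb R^n$ such that, for a standard Gaussian vector $g$ in $H_a$,*

$$\|U_a\|_F^2\le2d,\qquad\mathbb E\|F(g)-U_ag\|^2\le4\delta d.$$

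*Proof.* Expand $F$ on $H_a$ in Hermite polynomials. Let $U_a$ be the part of degree one, and let $W_j$ be the squared $L_2$-norm of the part of degree $j$. Only odd degrees occur. We have $W_1=\|U_a\|_F^2$ and $W:=\sum_jW_j\le(1+\delta)d$.

Let $g,g'$ be standard Gaussian vectors with correlation $1/2$. By (3.1) and Mehler's formula,

$$\frac d2-\delta d\le\mathbb E\langle F(g),F(g')\rangle=\sum_j2^{-j}W_j\le\frac W2-\frac38(W-W_1).$$

Hence $W-W_1\le4\delta d$. $\square$

Put $R(x):=F(x)-U_ax$ for $x\in H_a$. For $x,y$ in the same block, expanding the square and using (3.1) gives

$$\|R(x+y)-R(x)-R(y)\|^2\le\delta(\|x+y\|+\|x\|+\|y\|)^2\le8\delta(\|x\|^2+\|y\|^2).\tag{3.2}$$

So $R$ is quasi-linear in the sense of Kalton and Peck [KP]. The distance from such a map to the linear maps can grow with the dimension. For the same phenomenon for almost isometries, see [M] and [Ka]. We only need an average bound over an evenly distributed family of subspaces. The dyadic summation in its proof is the usual one for quasi-linear maps.

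Fix a block. For a positive semidefinite operator $A$ on it, let

$$\varphi(A):=\mathbb E\|R(A^{1/2}g)\|^2.$$

Note that $\varphi(\lambda A)=\lambda\varphi(A)$ for $\lambda\ge0$.

**Lemma 3.2.** *Let $0<\theta\le1$. Let $A$ be a random operator with finitely many values, such that $0\preceq A\preceq I$ and $\mathbb EA\preceq\theta I$. Then*

$$\mathbb E\varphi(A)\le C\delta\theta d\ln^2(e/\theta).$$

*Proof.* Apply (3.2) to independent centered Gaussian vectors with covariances $A$ and $B$. Since $R$ is odd, their images under $R$ have mean zero and are orthogonal in $L_2$. Therefore

$$\Big|\varphi(A+B)^{1/2}-\big(\varphi(A)+\varphi(B)\big)^{1/2}\Big|\le\big(8\delta\operatorname{tr}(A+B)\big)^{1/2}.\tag{3.3}$$

Taking $B=I-A$ and using Lemma 3.1, we get

$$\varphi(A)\le24\delta d\qquad\text{for }0\preceq A\preceq I.\tag{3.4}$$

For an integer $j\ge0$, let $\Psi(j)$ be the supremum of $\big(2^j\,\mathbb E\varphi(A)/(\delta d)\big)^{1/2}$ over all $A$ as in the lemma with $\theta=2^{-j}$. The sequence $\Psi(j)$ is bounded, since $\varphi(A)\le(2+\|U_a\|)^2\operatorname{tr}A$.

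Put $r:=2^j$. Take independent copies $A_1,\dots,A_r$ of such an $A$, and let $S$ be their sum. Add the copies in pairs, then add the resulting sums in pairs, and so on. Applying (3.3) and Minkowski's inequality at each of the $j$ stages gives

$$\Big(\sum_{l=1}^r\varphi(A_l)\Big)^{1/2}\le\varphi(S)^{1/2}+j\,(8\delta\operatorname{tr}S)^{1/2}.\tag{3.5}$$

We have $\mathbb ES\preceq I$ and

$$\mathbb ES^2=r\,\mathbb EA^2+r(r-1)(\mathbb EA)^2\preceq2I.$$

Write $S=S'+S''$, where $S''$ is the part of $S$ on the eigenvalues greater than $8$. By (3.4), $\varphi(S')\le192\delta d$. Further, $S''\preceq rI$ and $S''\preceq S^2/8$. Thus $S''/r$ is admissible in the definition of $\Psi(j+2)$, and

$$\mathbb E\varphi(S'')\le\tfrac14\,\delta d\,\Psi(j+2)^2.$$

Apply (3.3) to $S'+S''$, substitute in (3.5), and take $L_2$-norms. We obtain

$$\Psi(j)\le3(j+1)+14+\tfrac12\Psi(j+2).$$

Since $\Psi$ is bounded, iteration gives $\Psi(j)\le C(j+1)$. It remains to choose $j$ with $2^{-j-1}<\theta\le2^{-j}$. $\square$

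Put $G_{ab}:=U_a^TU_b$. The next lemma transfers (3.1) to these operators.

**Lemma 3.3.** *Let $J\ge2^d\delta^{-2}$ and $0<\theta\le1$. For $a\ne b$ let $O_{ab}:H_b\to H_a$ be partial isometries such that $O_{ba}=O_{ab}^T$ and*

$$\frac1J\sum_{b:\,b\ne a}O_{ab}O_{ab}^T\preceq\theta I\qquad\text{for every }a.\tag{3.6}$$

*Then the quantity $D:=J^{-2}\sum_{a\ne b}\langle G_{ab},O_{ab}\rangle$ satisfies*

$$D\le2\theta d\qquad\text{and}\qquad D\le C\delta d\,\big(\theta+\sqrt{\delta\theta}\big)\ln^2(e/\theta).$$

*Proof.* We have $\langle G_{ab},O_{ab}\rangle\le\|U_aO_{ab}\|_F\|U_bO_{ba}\|_F$. The first bound now follows from the Cauchy–Schwarz inequality, (3.6) and $\|U_a\|_F^2\le2d$.

For the second bound put $r_{ab}:=\operatorname{rank}O_{ab}$ and $\ell:=\ln(e/\theta)$. All sums below run over $b\ne a$ with $r_{ab}>0$. Taking traces in (3.6) gives

$$\frac1J\sum_br_{ab}\le\theta d.\tag{3.7}$$

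Let $\xi$ be uniform on the unit sphere of the range of $O_{ab}$. Let $\zeta$ and $\zeta'$ be uniform in the unit balls of $H_a$ and $H_b$. Take these three vectors independent, and set

$$x_{ab}:=\xi+\zeta,\qquad y_{ab}:=O_{ab}^T\xi+\zeta'.$$

Both vectors have norm at most $2$, and $(y_{ab},x_{ab})$ has the same distribution as $(x_{ba},y_{ba})$. Since $\mathbb E\,x_{ab}y_{ab}^T=O_{ab}/r_{ab}$, we have

$$D=\frac1{J^2}\sum_{a,b}r_{ab}\,\mathbb E\big\langle F(x_{ab})-R(x_{ab}),\;F(y_{ab})-R(y_{ab})\big\rangle.\tag{3.8}$$

By (3.2), $\|R(x_{ab})\|\le\|R(\xi)\|+\|R(\zeta)\|+4\sqrt\delta$. By homogeneity,

$$r_{ab}\,\mathbb E\|R(\xi)\|^2=\varphi(O_{ab}O_{ab}^T),\qquad\mathbb E\|R(\zeta)\|^2\le\varphi(I)/d\le4\delta.$$

Apply Lemma 3.2 to $O_{ab}O_{ab}^T$ with $b$ uniform in $\{1,\dots,J\}$ and $O_{aa}:=0$. Together with (3.7), this gives for every $a$

$$\frac1J\sum_br_{ab}\,\mathbb E\|R(x_{ab})\|^2\le C\delta\theta d\,\ell^2.\tag{3.9}$$

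Expand (3.8) into four terms. The term with two factors $F$ is at most $4\delta\theta d$, by (3.1) and (3.7). The term with two factors $R$ is at most $C\delta\theta d\,\ell^2$, by (3.9) and symmetry. The two mixed terms are equal, and we now estimate one of them.

Fix $a$, and let $\mu$ be the normalized Lebesgue measure on the ball of radius $2$ in $H_a$. The vector $x_{ab}$ has a density $p_b\le2^d$ with respect to $\mu$. Define

$$w_b(x):=\frac{r_{ab}\,p_b(x)}J,\qquad w(x):=\sum_bw_b(x),\qquad z_b(x):=\mathbb E\big[F(y_{ab})\mid x_{ab}=x\big].$$

The assumption on $J$ gives $w_b\le d\delta^2$, and (3.7) gives $\int w\,d\mu\le\theta d$.

Each $z_b(x)$ is an average of vectors $F(y)$ with $y\in H_b$ and $\|y\|\le2$. So (3.1) implies $\|z_b\|^2\le4+4\delta$, and $\langle z_b,z_{b'}\rangle\le4\delta$ for $b\ne b'$. Consequently,

$$\Big\|\sum_bw_bz_b\Big\|^2\le4\delta w^2+4\sum_bw_b^2\le4w\,(\delta w+d\delta^2).$$

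By the Cauchy–Schwarz inequality,

$$\begin{aligned}\Big|\frac1J\sum_br_{ab}\,\mathbb E\langle R(x_{ab}),F(y_{ab})\rangle\Big|&=\Big|\int\Big\langle R,\sum_bw_bz_b\Big\rangle d\mu\Big|\\&\le2\Big(\int\|R\|^2w\,d\mu\Big)^{1/2}\big(\delta\theta d+d\delta^2\big)^{1/2}.\end{aligned}$$

The last integral equals the left side of (3.9). So the whole expression is at most $C\delta d(\theta+\sqrt{\delta\theta})\,\ell$. Averaging over $a$ completes the proof. $\square$

**Theorem 3.1.** *There is an absolute constant $\delta_0\in(0,1)$ with the following property. If $0<\delta\le\delta_0$, $J\ge2^d\delta^{-2}$, and a Borel map $F:\bigcup_aH_a\to\mathbb R^n$ satisfies (3.1), then $n\ge cd\delta^{-2}$.*

*Proof.* Let $U:=(U_1,\dots,U_J)$, an $n\times Jd$ matrix, and let $G:=U^TU$. We construct a symmetric matrix $T$ and estimate $\langle G,T\rangle$ from both sides.

Let $P$ be the orthogonal projector onto the row space of $U$, and put $\beta:=8n/(Jd)$. Let $Q_a$ be the spectral projector of the diagonal block $P_{aa}$ for the interval $[0,\beta]$. Let $Q:=\bigoplus_aQ_a$. Since $\operatorname{tr}P\le n$, we have $\operatorname{tr}Q\ge7Jd/8$. Define

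$$T:=(J/\beta)^{1/2}\,QPQ.$$

Since $PQP\preceq P$, the blocks of $T$ satisfy

$$\frac1J\sum_bT_{ab}T_{ab}^T=\frac1\beta\,Q_a(PQP)_{aa}Q_a\preceq I.\tag{3.10}$$

We begin with the lower estimate. By (3.1), $\mathbb E\|F(Q_ag)\|^2\ge(1-\delta)\operatorname{tr}Q_a$. By (3.4), $\mathbb E\|R(Q_ag)\|^2\le24\delta d$. For a sufficiently small $\delta_0$, Minkowski's inequality gives

$$\|UQ\|_F\ge\big(\tfrac78(1-\delta)Jd\big)^{1/2}-(24\delta Jd)^{1/2}\ge(Jd/2)^{1/2}.$$

Since $UP=U$, we have $\langle UQP,U\rangle=\|UQ\|_F^2$. Also $\|U\|_F^2\le2Jd$. Hence

$$\langle G,QPQ\rangle=\|UQP\|_F^2\ge\frac{\|UQ\|_F^4}{\|U\|_F^2}\ge\frac{Jd}8,$$

and therefore

$$\frac1{J^2}\langle G,T\rangle\ge\frac d8\Big(\frac d{8n}\Big)^{1/2}.\tag{3.11}$$

We turn to the upper estimate. By (3.10), $\|T_{aa}\|\le\sqrt J$. So the diagonal blocks contribute at most $2d/\sqrt J\le2\delta d$ to the left side of (3.11).

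For $a\ne b$ and $s>0$, form $O_{ab}(s)$ from the singular value decomposition of $T_{ab}$. Replace each singular value by $1$ if it exceeds $s$, and by $0$ otherwise. Then

$$T_{ab}=\int_0^\infty O_{ab}(s)\,ds,\qquad O_{ba}(s)=O_{ab}(s)^T,\qquad O_{ab}(s)O_{ab}(s)^T\preceq s^{-2}\,T_{ab}T_{ab}^T.$$

By (3.10), condition (3.6) holds with $\theta=\theta(s):=\min\{1,s^{-2}\}$. We use the first bound of Lemma 3.3 for $s>1/\delta$ and the second for $s\le1/\delta$:

$$\begin{aligned}\frac1{J^2}\sum_{a\ne b}\langle G_{ab},T_{ab}\rangle&\le\int_{1/\delta}^\infty\frac{2d}{s^2}\,ds+C\delta d\int_0^{1/\delta}\big(\theta+\sqrt{\delta\theta}\big)\ln^2(e/\theta)\,ds\\&\le C\delta d\,\big(1+\sqrt\delta\,\ln^3(e/\delta)\big)\le C\delta d.\end{aligned}$$

Comparison with (3.11) gives $(d/n)^{1/2}\le C\delta$. $\square$

**Theorem 3.2.** *Let $d,J\in\mathbb N$, $0<\delta\le1/2$ and $J\ge2^d\delta^{-2}$. The set $\Lambda(d,J)$ has at most $16^dJ$ points, and every $\delta$-embedding of it into $\mathbb R^n$ has*

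$$n\ge c\,d\,\delta^{-2}.$$

*Proof.* Points of $\Lambda(d,J)$ have $\ell_1$-norm at most $2d$. So each block contains at most $2^d\binom{3d}d\le16^d$ of them.

Let $f$ be a $\delta$-embedding, translated so that $f(0)=0$. By polarization, for $z,z'\in\Lambda(d,J)$,

$$|\langle f(z),f(z')\rangle-\langle z,z'\rangle|\le\frac\delta2\big(\|z\|^2+\|z'\|^2+\|z-z'\|^2\big)\le12\delta d.\tag{3.12}$$

Let $x\in H_a$ with $\|x\|=\sqrt d$. Round each coordinate $x_i$ independently to $\lfloor x_i\rfloor$ or $\lceil x_i\rceil$ so that its mean is preserved. The resulting random vector $z$ belongs to $\Lambda(d,J)$ and has mean $x$. Put

$$F(x):=\tfrac12\,\mathbb E\big(f(z)-f(-z)\big).$$

This function is continuous and odd on each sphere, and we extend it to $\bigcup_aH_a$ by homogeneity. Averaging (3.12) over independent roundings of $x$ and $y$ shows that $F$ satisfies (3.1) with $12\delta$ in place of $\delta$. If $12\delta\le\delta_0$, Theorem 3.1 gives the result.

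If $12\delta>\delta_0$, take one coordinate vector from each block. Their $J$ images have norms at most $\sqrt{3/2}$ and mutual distances at least $1$. Comparing volumes gives $2^d\le J\le4^n$. Thus $n\ge d/2$, which suffices in this case. $\square$

**Corollary 3.1.** *Let $0<\delta\le1/2$ and $N\ge64\delta^{-2}$. Put*

$$d:=\lfloor\log_{64}(\delta^2N)\rfloor,\qquad J:=\lceil2^d\delta^{-2}\rceil.$$

*Then $\Lambda(d,J)$ has at most $N$ points, and every $\delta$-embedding of it into $\mathbb R^n$ has*

$$n\ge c\,\delta^{-2}\ln(2+\delta^2N).$$

*Consequently, for all $N\ge2$ and $0<\delta\le1/2$, the bound (1.4) holds for an explicit set of at most $N$ points.*

*Proof.* We have $16^dJ\le2\cdot32^d\delta^{-2}\le64^d\delta^{-2}\le N$ and $d\ge c\ln(2+\delta^2N)$. So the first assertion follows from Theorem 3.2.

If $256\le N<64\delta^{-2}$, apply the first assertion with $\delta':=8/\sqrt N$. Every $\delta$-embedding is a $\delta'$-embedding, so $n\ge cN$. If $2\le N<256$, any two distinct points will do. $\square$
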